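# The Price of Cardinality Invariance: A Sharp Width Law for Differentiable Shared Policies in Linear PDE Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Zanotta et al. (2026) found that a neural operator policy shared by a swarm of actuators keeps working when the swarm is resized. We determine how far this effect can go in a mean-field model of infinite-horizon stabilization, with a linear dissipative PDE, static agents and a summed effort penalty. Policies are time-invariant, Lipschitz and differentiable at the target, and are compared with the optimal control for each swarm size.

Let the size range over $[M_0,RM_0]$ with $M_0\to\infty$, and let the initial errors be the multiples of one profile made of finitely many actuator modes. Every policy that reads the field through $p$ global features has competitive ratio at least $\coth(2\pi^2(p+1)/\log R)$. We match this bound for heat equations with heat-kernel (Gaussian) actuators, where the least width achieving a fixed ratio $\rho>1$ is
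$$(1+o(1))\,\frac{\log R}{4\pi^2}\,\log\frac{\rho+1}{\rho-1}\qquad(R\to\infty).$$
The matching policy uses initially unexcited modes of the field as memory. If every initial error must be handled, the best ratio for these equations, with unlimited width, is $(R^{1/4}+R^{-1/4})/2$.

## 1. Introduction

A policy shared by identical agents can be run by any number of them. Whether it stays near-optimal is a separate matter. When the agents' forces add up, doubling the swarm doubles the loop gain. Under a summed quadratic effort penalty, the optimal gain grows only like the square root of the swarm size.

Zanotta et al. (2026) train such policies in their CINOC framework and report transfer to swarms up to 64 times larger. Their theorem concerns policy gradients under normalized forcing. For the unnormalized forcing that they deploy, they conjecture a self-normalization effect, and suggest that feedback through the field lets a fixed policy adapt to a new size. They give no bound on how well a fixed policy can do this.

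We answer this question for linear dissipative dynamics and for time-invariant policies that are differentiable at the target. All results concern the large-swarm model of Section 3.

**Contributions:**

**(1) A lower bound at every width.** A policy with $p$ global features loses a factor of at least $\coth(2\pi^2(p+1)/\log R)$ somewhere in a size range of ratio $R$. This holds for every square-integrable actuator kernel, already on the multiples of a single finite-mode profile.

**(2) A matching construction.** Suppose the actuators are diagonal in the eigenbasis of a heat-type operator. For each such profile, we construct linear memoryless policies that attain the width bound with the sharp leading constant, for every fixed $\rho>1$.

**(3) The role of spare modes.** In the diagonal case with a rapidly decaying actuator spectrum, requiring near-optimality for all initial errors changes the answer to $(R^{1/4}+R^{-1/4})/2$.

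## 2. Related Work

**Unknown Population Size:** Our model comes from Zanotta et al. (2026). Quorum sensing estimates population density from a shared field (Taillefumier & Wingreen, 2014). In collective search, not knowing the number of agents costs a roughly logarithmic factor (Feinerman et al., 2012). Kuznetsov & Frontoni (2026) study resource trade-offs in swarms with averaged actions, where size does not change the loop gain.

**Unknown Input Gain:** Khargonekar & Tannenbaum (1985) determine optimal gain margins for stability. Bode (1945) proposed fractional-order loops to keep the phase margin independent of the gain. Luo & Miller (2002) obtain near-optimal quadratic cost for uncertain first-order plants with time-varying controllers, which lie outside our class.

The closest quantitative result we know is by Preiss & Sukhatme (2021). They show that a scalar regulator problem with uncertain gain needs logarithmically many separate controllers, when the right one is selected for each plant. The square-root scaling of the optimal gain is classical cheap control (Kwakernaak & Sivan, 1972).

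**Function Theory:** Our winding-number estimate follows the idea of Gonchar's (1969) lower bound for Zolotarev's rational approximation problem. We use the Littlewood–Paley relation between $H^2$ norms and counting functions (see Shapiro, 1987), in the spirit of Alexander et al. (1972). The construction starts from the trapezoidal approximation of the sign function (see Trefethen & Weideman, 2014).

These works do not bound the cost of a single time-invariant policy that is not told the gain and may use an infinite-dimensional plant as memory. That is the problem studied here.

## 3. Problem Formulation

Let $H=L^2(\Omega)$, and let $A$ generate an analytic semigroup with $\|e^{tA}\|\le e^{-\alpha t}$ for some $\alpha>0$. Static agents are distributed according to a probability measure $\mu$. Put $U=L^2(\mu)$ and $Bu=\int b(\cdot,\xi)u(\xi)\,d\mu(\xi)$, where $b\ne0$ is square integrable. For $M$ agents and a fixed $\lambda>0$, the dynamics and cost are
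$$\dot z=Az+MBu,\qquad J_M=\int_0^\infty\big(\|z\|^2+\lambda M\|u\|_U^2\big)\,dt.\tag{1}$$
Write $J_M^*(z_0)$ for the minimum over all controls.

Sizes $M$ range over the multiples of a fixed integer $n_0\ge1$. If $\mu$ is uniform on $n_0$ sites, (1) is exactly the system with $M/n_0$ agents per site, forcing $\sum_i b(\cdot,\xi_i)u_i$ and penalty $\lambda\sum_i u_i^2$. For other $\mu$ it is the mean-field version of that system.

Fix an orthonormal singular system $B\psi_j=\beta_j\varphi_j$, $B^*\varphi_j=\beta_j\psi_j$, with $\beta_j>0$. We call the $\varphi_j$ *modes*. A *profile* is a nonzero finite combination of modes. After relabeling, it is $\varphi=\sum_{l=1}^n c_l\varphi_l$ with all $c_l\neq0$.

A *policy* is a Lipschitz map $\mathcal G:H\to U$ with a bounded linear Gâteaux derivative $-K$ at $0$. It is used as $u=\mathcal G(z)$ at every size. Its *width* is the rank of $K$. A differentiable DeepONet (Lu et al., 2021) whose branch net maps the whole field to $\mathbb R^p$ has width at most $p$, whatever its depth. This global field of view is also the one in the theory of Zanotta et al.

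For a subspace $E\subset H$, the *competitive ratio* is
$$\rho(\mathcal G;E,M_0,R)=\sup_{M_0\le M\le RM_0}\ \sup_{0\ne z_0\in E}\frac{J_M(\mathcal G,z_0)}{J_M^*(z_0)}.$$
For a fixed profile $\varphi$, define
$$\rho_p(R)=\liminf_{M_0\to\infty}\ \inf_{\operatorname{width}\mathcal G\le p}\rho(\mathcal G;\mathbb R\varphi,M_0,R).$$

The constructions use one further hypothesis.

**(D) Diagonal dynamics.** The modes form a basis of $H$, and $A\varphi_j=-a_j\varphi_j$ with $a_j\to\infty$ and $a_{j+1}/a_j\to1$.

By Weyl's law, (D) holds for the Dirichlet Laplacian on a bounded domain when $\mu$ is uniform and $b$ is the Dirichlet heat kernel at a fixed time. It also holds for a damped heat equation on a torus with uniformly distributed periodic Gaussian actuators. Under (D), the scalar Riccati equation gives
$$J_M^*(z_0)=\sum_j\frac{\langle z_0,\varphi_j\rangle^2}{a_j+\sqrt{a_j^2+x_j^2}},\qquad x_j=\beta_j\sqrt{M/\lambda}.\tag{2}$$

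## 4. Methodology

**Scalar responses.** Let $\mathbb H=\{\operatorname{Re}s>0\}$, with Hardy norm $\|F\|_2^2=\frac1{2\pi}\int|F(i\omega)|^2d\omega$. Suppose $y\in H^1(0,\infty)$ has $y(0)=1$ and Laplace transform $Y$. Completing the square gives
$$C_x(y):=\int_0^\infty\Big(xy^2+\frac{\dot y^2}{x}\Big)dt=1+\frac1x\big\|(s+x)Y-1\big\|_2^2.\tag{3}$$
For large swarms, this is the cost ratio of one mode. After rescaling time, $x=\sqrt m$ with $m=M/M_0$. The ideal response is therefore $1/(s+\sqrt m)$.

**Width as degree.** A linear policy of width $p$ produces a response that is rational of degree at most $p$ in $m$. Its dependence on $s$ can be arbitrarily complicated, because the field supplies memory. The problem is to approximate the ideal response within this class.

**A bank of fractional loops.** For $2/3<\gamma<1$ and a finite set $\mathcal T\subset\mathbb R$, put
$$q_t=e^ts^\gamma,\qquad w_t=\frac{\operatorname{sech}(t-(1-\gamma)\log s)}{\sum_{t'\in\mathcal T}\operatorname{sech}(t'-(1-\gamma)\log s)},\qquad Y_{\mathcal T}(s,m)=\frac1s\sum_{t\in\mathcal T}\frac{w_tq_t^2}{m+q_t^2}.\tag{4}$$
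Let $\mathcal E(\mathcal T)=\|(s+1)Y_{\mathcal T}(\cdot,1)-1\|_2^2$. Substituting $s\mapsto xs$ gives
$$\frac1x\big\|(s+x)Y_{\mathcal T}(\cdot,x^2)-1\big\|_2^2=\mathcal E\big(\mathcal T-(1-\gamma)\log x\big).\tag{5}$$
Changing the swarm size thus only translates $\mathcal T$.

**The field as memory.** We approximate the filters in (4) by sums of first-order lags and store each lag in a spare mode. The agents write to these modes weakly and read them with high gain, so the storage cost is negligible.

## 5. Theoretical Analysis

### 5.1. A Lower Bound at Every Width

**Theorem 5.1 (Lower bound).** *In the model of Section 3, for every profile, every $p\ge1$ and every $R>1$,*
$$\rho_p(R)\ \ge\ \coth\frac{2\pi^2(p+1)}{\log R}\ \ge\ \frac{\log R}{2\pi^2(p+1)}.$$

*Proof sketch* (full proof in Appendices B.1 and B.2). A change of variables turns the response into a rational approximation of $\operatorname{sign}x$ at each frequency. Finite cost keeps its poles away from the admissible sizes. A winding number then bounds the frequency average of their Green potential. Subharmonicity in both variables converts this into a bound on the cost.

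**Significance:** No policy of finite width stays within a constant factor of optimal at all swarm sizes.

### 5.2. The Sharp Width Law

**Theorem 5.2 (Matching construction).** *Assume (D), and fix a profile with $n$ modes.*

*(a) For each fixed $\rho>1$, as $R\to\infty$,*
$$\min\{p:\rho_p(R)\le\rho\}=(1+o(1))\,\frac{\log R}{4\pi^2}\log\frac{\rho+1}{\rho-1}.$$

*(b) For each fixed $p\ge n+2$, $\rho_p(R)=\Theta(\log R)$ as $R\to\infty$.*

*The upper bounds are achieved by linear policies for all sufficiently large $M_0$.*

*Proof sketch* (full proof in Appendix B.3). Take $\mathcal T$ to be an arithmetic progression whose small step is proportional to $1-\gamma$. Poisson summation evaluates its cost, and (5) determines its length. Realizing it in the field takes $n+1$ additional features.

**Significance:** In this setting, feedback through the field can make one memoryless policy nearly optimal over a size range of any prescribed ratio.

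### 5.3. No Spare Modes

**Theorem 5.3 (All initial errors).** *Assume (D), with $a_j$ growing at most polynomially and $\beta_j$ decaying faster than every power of $j$. For every $R>1$, with no restriction on width,*
$$\lim_{M_0\to\infty}\inf_{\mathcal G}\rho(\mathcal G;H,M_0,R)=\tfrac12\big(R^{1/4}+R^{-1/4}\big).$$
*The optimal regulator for the size $\sqrt R\,M_0$ attains this limit.*

*Proof sketch* (full proof in Appendix B.4). Only a few modes are strongly actuated. The trace of the closed-loop generator on these modes is affine in $M$, while near-optimality requires it to grow like $\sqrt M$.

**Significance:** The initial errors in Theorem 5.2 must be restricted in some way. The lower bound here also covers local fields of view, provided the policy has the regularity required in Section 3.

## 6. Discussion

The table evaluates both laws for heat-kernel actuators and large swarms.

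| Tolerated ratio $\rho$ | One profile: asymptotic factor gained in $R$ per feature | All initial errors: largest $R$ |
|---|---|---|
| 1.01 | $1.7\times10^3$ | 1.76 |
| 1.1 | $4.3\times10^5$ | 5.9 |
| 2.5 | $1.7\times10^{20}$ | 527 |

Width must grow with the range, but very slowly. At moderate ranges, the stronger constraint is whether the field has modes that are free to carry information.

## 7. Conclusion

In the model of Section 3, under (D) and for a fixed profile, the width needed for cardinality invariance is logarithmic in the size range, with an explicit sharp constant.

The results have several limitations. The lower bounds use uniformity over small amplitudes and do not cover time-varying policies, mobile agents or nondifferentiability at the target. Theorems 5.2 and 5.3 are mean-field statements. The policies of Theorem 5.2 have very large gains, and we claim no robustness to noise.

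We use the summed effort penalty of Eq. (5) and the conjecture in Zanotta et al. Their appendix specifies an averaged penalty for the experiments, which our bounds do not cover.

## Appendix A. Mathematical Preliminaries

### A.1. Harmonic Measures

We use standard facts from Ahlfors (1973) and Ransford (1995). Put $I=[1,R]$, $X=[1,\sqrt R]$ and $Z=\int_X((x^2-1)(R-x^2))^{-1/2}dx$. Define probability measures for $x\in X$ and $\omega\in\mathbb R$ by
$$d\kappa=\frac{dx}{Z\sqrt{(x^2-1)(R-x^2)}},\qquad dP_x=\frac{x\,d\omega}{\pi(x^2+\omega^2)},\qquad d\nu=\frac{d\omega}{2Z\sqrt{(\omega^2+1)(\omega^2+R)}}.$$
Here $P_x$ is the harmonic measure of $\mathbb H$ at $x$. The harmonic measure of $\hat{\mathbb C}\setminus I$ at $-\omega^2$, in the variable $x=\sqrt m$, is
$$d\sigma_\omega=\frac{2x\sqrt{(\omega^2+1)(\omega^2+R)}\;dx}{\pi(x^2+\omega^2)\sqrt{(x^2-1)(R-x^2)}}.$$
Comparing densities gives two factorizations of one measure:
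$$d\Pi:=dP_x(\omega)\,d\kappa(x)=d\sigma_\omega(x)\,d\nu(\omega).\tag{6}$$

### A.2. Two Conformal Maps

The Schwarz–Christoffel integral $\int_0^s((1-t^2)(R-t^2))^{-1/2}dt$ maps the first quadrant onto a rectangle. It sends $X$ and the positive imaginary axis to opposite sides of length $Z$.

Reflecting and exponentiating maps $\mathbb H\setminus X$ onto an annulus $1<|\zeta|<e^\Lambda$. The slit $X$ goes to the inner circle, and $\nu$ goes to the uniform measure on the outer circle.

The curves joining the two boundary components have modulus $2\pi/\Lambda$. They include the quarter circles $|s|=x\in X$ in both quadrants, which have modulus $(2/\pi)\log R$. Hence
$$\Lambda\le\pi^2/\log R.\tag{7}$$

Let $\Phi$ map $\hat{\mathbb C}\setminus I$ conformally onto the unit disc, with $\Phi(\infty)=0$ and $\Phi(\bar m)=\overline{\Phi(m)}$. The Green function of $\hat{\mathbb C}\setminus I$ is
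$$g(m,m')=-\log\left|\frac{\Phi(m)-\Phi(m')}{1-\overline{\Phi(m')}\Phi(m)}\right|.$$

## Appendix B. Full Theoretical Proofs

A function of $s$ is called *real* if it commutes with conjugation.

### B.1. The Scalar Inequality

**Proposition B.1.** *Let $Y=N/Q$, where $N$ and $Q$ are polynomials in $m$ of degree at most $p$, with real holomorphic coefficients on $\mathbb H$. Suppose $Q$ has no zeros in $\mathbb H\times I$. Put*
$$F(s,x)=(s+x)Y(s,x^2)-1,\qquad e(x)=\|F(\cdot,x)\|_2^2/x.$$
*If $F(\cdot,x)\in H^2$ and $e$ is bounded on $X$, then $\int(1+e)\,d\kappa\ge\coth(2(p+1)\Lambda)$.*

*Proof.* Replacing $Y(s,m)$ by $Y(s+\delta,m)$ replaces $F$ by $F(s+\delta,x)-\delta Y(s+\delta,x^2)$. Since $Y=(1+F)/(s+x)$ is bounded in $H^2$, this increases $e$ by at most $O(\delta)$. We may therefore assume that the coefficients are holomorphic across the imaginary axis, that $Q\neq0$ there for $m\in I$, and that $F$ is bounded.

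Define
$$W(s,x)=\frac{s-(s^2-x^2)Y(s,x^2)}{x}=1+\frac{x-s}{x}F(s,x).$$
This function is odd and rational in $x$, and $W(s,s)=1$ whenever $sQ(s,s^2)\ne0$. Also $\int|W(i\omega,x)-1|^2dP_x=2e(x)$, so
$$\int|W-1|^2d\Pi=2\int e\,d\kappa.\tag{8}$$

**Step 1: A bound on the poles.** Let $m_1(s),\dots,m_p(s)\in\hat{\mathbb C}\setminus I$ be the roots of $Q(s,\cdot)$, with missing roots placed at $\infty$. We claim that
$$\int\sum_{j=1}^p g(-\omega^2,m_j(i\omega))\,d\nu\le p\Lambda.\tag{9}$$
Put $v=\Phi(s^2)$ and $v_j=\Phi(m_j(s))$, and set
$$\Theta(s)=\prod_{j=1}^p\frac{v-v_j}{1-v_jv}.$$
Being symmetric in the roots, $\Theta$ is holomorphic on $\mathbb H\setminus X$. It is continuous up to the imaginary axis and to both sides of the slit. It is bounded near $\infty$, where $v\to0$.

On the imaginary axis $v$ is real, so $-\log|\Theta|$ is the integrand in (9). On the slit, $|v|=1$ and the multiset $\{v_j\}$ is closed under conjugation, so $|\Theta|=1$.

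Near the slit,
$$\Theta=v^p\prod_j\frac{1-v_j/v}{1-v_jv}.$$
The last product has a single-valued logarithm there, given by the sum of the principal logarithms. Thus $\Theta$ has winding number $-p$ around the slit.

In the annulus coordinate, the mean of $\log|\Theta|$ over $|\zeta|=r$ is a convex function of $\log r$. It starts at $0$ with slope $-p$, so it is at least $-p\log r$. Letting $r\to e^\Lambda$ and applying Fatou's lemma proves (9).

Applying (9) with $p=1$ to the constant roots $0$ and $\infty$ as well, we obtain $\int\Gamma\,d\nu\le(p+1)\Lambda$, where
$$\Gamma(\omega)=\sum_jg(-\omega^2,m_j(i\omega))+\tfrac12g(-\omega^2,0)+\tfrac12g(-\omega^2,\infty).$$

**Step 2: Subharmonicity in the size.** Fix $\omega$ with $\Gamma(\omega)<\infty$, and let $c\in\mathbb C$. The function
$$x\mapsto\log|W(i\omega,x)+c|-\sum_jg(x^2,m_j(i\omega))-\tfrac12g(x^2,0)-\tfrac12g(x^2,\infty)$$
is subharmonic and bounded above on $\hat{\mathbb C}\setminus(X\cup-X)$. Indeed, the finite poles of $W$ come from the denominator $xQ(i\omega,x^2)$, and its pole at infinity has order at most $1+2(p-\deg Q)$. The Green terms cancel all of them.

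By symmetry, the harmonic measure of this domain at $i\omega$ puts half of $\sigma_\omega$ on each slit. Since $W$ is odd and $W(i\omega,i\omega)=1$,
$$\log|1+c|-\Gamma(\omega)\le\tfrac12\int\log|W^2-c^2|\,d\sigma_\omega.$$
Integrating against $\nu$ and using (6) gives
$$\int\log|W^2-c^2|\,d\Pi\ge2\log|1+c|-2(p+1)\Lambda.\tag{10}$$

**Step 3: Subharmonicity in the frequency.** For $c\ne1$, put
$$\mathcal N(c)=\int\log|W-c|\,d\Pi-\log|1-c|.$$
For $x\in X$, the function $(W(s,x)-c)/(s+1)$ is bounded and holomorphic on $\mathbb H$, and $W(x,x)=1$. Moreover, $\log|s+1|$ equals its own Poisson integral. The submean inequality for $P_x$ therefore gives $\mathcal N\ge0$.

Set $r=e^{-2(p+1)\Lambda}$. Together with (10), this yields
$$\mathcal N(c)+\mathcal N(-c)\ge\log^+\left(r\left|\frac{1+c}{1-c}\right|\right)\qquad(c\ne\pm1).\tag{11}$$

**Step 4: Integration over values.** The mean of $\log|w-c|$ over $|c-1|=t$ is $\log\max(|w-1|,t)$. Hence, for all $w\in\mathbb C$ and $T>0$,
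$$\frac2\pi\int_{|c-1|<T}\big(\log|w-c|-\log|1-c|\big)\,d^2c=4\int_0^Tt\log^+\frac{|w-1|}{t}\,dt\le|w-1|^2.$$
Put $w=W$, integrate against $\Pi$, and let $T\to\infty$ using $\mathcal N\ge0$. By (8),
$$2\int e\,d\kappa\ge\frac2\pi\int_{\operatorname{Re}c>0}\big(\mathcal N(c)+\mathcal N(-c)\big)\,d^2c.$$
For $t<1$, the set $\{|1-c|<t|1+c|\}$ is a disc of radius $2t/(1-t^2)$ in the right half-plane. By (11) and the layer-cake formula,
$$2\int e\,d\kappa\ge2\int_0^r\frac{4t^2}{(1-t^2)^2}\frac{dt}t=\frac{4r^2}{1-r^2}.$$
Thus $\int(1+e)\,d\kappa\ge(1+r^2)/(1-r^2)=\coth(2(p+1)\Lambda)$. ∎

### B.2. Proof of Theorem 5.1

Let $\rho>\rho_p(R)$ be finite. Take a sequence $M_0\to\infty$ and policies of width at most $p$ whose ratios are at most $\rho$.

**Step 1: Linearization.** This step applies to any subspace $E$. We have $J_M^*(\varepsilon z_0)=\varepsilon^2J_M^*(z_0)$. If $\mathcal G(0)\ne0$, continuous dependence on the data keeps $J_M(\mathcal G,\varepsilon z_0)$ bounded away from zero as $\varepsilon\to0$. Hence $\mathcal G(0)=0$.

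The maps $\mathcal G(\varepsilon\,\cdot)/\varepsilon$ are uniformly Lipschitz and converge pointwise to $-K$. By Grönwall's inequality and dominated convergence, the rescaled states and controls converge on bounded time intervals to those of $u=-Kz$. This linear policy therefore also has ratio at most $\rho$, and we use it from now on.

**Step 2: The optimal cost.** Let $x_l=\beta_l\sqrt{M/\lambda}$, and consider the control
$$u=-\sum_l\frac{c_lx_l}{M\beta_l}e^{-x_lt}\psi_l.$$
Its effort cost is $\sum_lc_l^2/(2x_l)$. Starting from $\varphi$, the state has Laplace transform
$$\sum_lc_l\,\frac{\varphi_l+A(s-A)^{-1}\varphi_l}{s+x_l}.$$
By analyticity, $A(i\omega-A)^{-1}\varphi_l$ is bounded and tends to $0$ as $|\omega|\to\infty$. Plancherel's theorem and dominated convergence give
$$J_M^*(\varphi)\le(1+o(1))\sum_lc_l^2/x_l.$$

**Step 3: Scalar coordinates.** Fix $\eta>0$. Choose $\tilde\varphi_l\in D(A^*)$ close to $\varphi_l$ with $\langle\varphi,\tilde\varphi_l\rangle=c_l$. Along the closed-loop trajectory from $\varphi$, put $y_l=\langle z,\tilde\varphi_l\rangle/c_l$. Then $y_l(0)=1$ and
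$$\frac{c_l\dot y_l}{x_l}=\frac{\langle z,A^*\tilde\varphi_l\rangle}{x_l}+\sqrt{\lambda M}\,\big\langle u,B^*\tilde\varphi_l/\beta_l\big\rangle.$$
The families $(\tilde\varphi_l)$ and $(B^*\tilde\varphi_l/\beta_l)$ are nearly orthonormal. For close enough approximants and large $M$,
$$\sum_lc_l^2\big(y_l^2+\dot y_l^2/x_l^2\big)\le(1+\eta)\big(\|z\|^2+\lambda M\|u\|^2\big).$$
Let $\theta_l$ be proportional to $c_l^2/\beta_l$, with sum $1$. These weights do not depend on $M$. Rescale time in $y_l$ by $\beta_l\sqrt{M_0/\lambda}$, and write $Y_{l,m}$ for the resulting Laplace transform, where $m=M/M_0$. By (3) and Step 2, for large $M_0$,
$$1+\sum_l\frac{\theta_l}{\sqrt m}\big\|(s+\sqrt m)Y_{l,m}-1\big\|_2^2\le(1+2\eta)\rho.\tag{12}$$

**Step 4: Rational dependence on size.** Write $K=\sum_{i\le p}\langle\cdot,v_i\rangle u_i$, and put $L_{ij}(s)=\langle(s-A)^{-1}Bu_j,v_i\rangle$. Before rescaling time, the transformed dynamics have the form
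$$(\mathrm{Id}+ML)\hat o=d_2,\qquad \hat y_l=d_0-Md_1^\top\hat o,$$
where $o_i=\langle z,v_i\rangle$. The functions $L,d_0,d_1,d_2$ are real, holomorphic on $\mathbb H$ and independent of $M$. Multiplying by the adjugate matrix and rescaling gives, for each $l$, a relation
$$Q(s,m)Y_{l,m}(s)=N(s,m),\qquad Q\not\equiv0,\qquad\deg_mQ,\ \deg_mN\le p.\tag{13}$$

Let $\mathcal M$ be the field of real meromorphic functions on $\mathbb H$. On a set of more than $p$ sizes, a relation (13) over $\mathcal M$ exists exactly when the $2p+2$ functions $m^k$ and $m^kY_{l,m}$, $0\le k\le p$, are linearly dependent over $\mathcal M$. Equivalently, all their minors of order $2p+2$ vanish.

Approximate each rational $m\in I$ by admissible ratios $M/M_0$. By (12), the corresponding transforms are locally uniformly bounded. Montel's theorem and a diagonal argument give limits $Y_{l,m}$ for all rational $m\in I$. They satisfy (12), by lower semicontinuity of the $H^2$ norm. They satisfy (13) over $\mathcal M$, because the minors converge.

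**Step 5: Removal of cancellations.** Fix $l$, and cancel the greatest common divisor of $N$ and $Q$ in $\mathcal M[m]$. This preserves (13) for all but finitely many $m$. By Weierstrass's theorem, we can multiply by an element of $\mathcal M$ so that the coefficients of $N$ and $Q$ are holomorphic and have no zero common to all of them.

Local boundedness of $Y_{l,m}$ gives $|N|\le C|Q|$ locally in $s$, first for a dense set of $m$ and then for all $m\in I$. Thus every zero of $Q$ in $\mathbb H\times I$ is a zero of $N$. In particular, $Q(s,\cdot)\not\equiv0$ for every $s$.

By Bézout's identity in $\mathcal M[m]$, common zeros occur only for $s$ in a discrete set. The zeros of $Q$ in $\mathbb H\times I$ are therefore isolated. But Hurwitz's theorem shows that a zero of $Q(\cdot,m)$ persists when $m$ is perturbed. Hence there are none.

Now $N/Q$ defines $Y_{l,m}$ for every $m\in I$, and (12) extends by lower semicontinuity. Integrate (12) against $\kappa$ and apply Proposition B.1 to each $l$. This gives $(1+2\eta)\rho\ge\coth(2(p+1)\Lambda)$. Let $\eta\to0$ and $\rho\downarrow\rho_p(R)$, and use (7) and $\coth t\ge1/t$. ∎

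### B.3. Proof of Theorem 5.2

**Step 1: Uniform bounds on the loop bank.** Let $\mathcal T$ be a finite progression of step $h$ whose convex hull contains $0$. For $|v|\le\pi/6$, both $\operatorname{Re}\operatorname{sech}(u+iv)$ and $|\operatorname{sech}(u+iv)|$ are comparable to $e^{-|u|}$. Hence the weights in (4) are holomorphic on $\mathbb H$ and satisfy
$$|w_t(s)|\le Ce^{-|t-u_*|},$$
where $u_*$ is the point of the convex hull nearest to $(1-\gamma)\log|s|$. Constants in this step depend only on $h$ and $\gamma$.

Since $|\arg q_t^2|\le\gamma\pi<\pi$,
$$\left|\frac{q_t^2}{1+q_t^2}\right|\le C|q_t|^{3/4},\qquad\left|\frac1{1+q_t^2}\right|\le C|q_t|^{-3/4}.$$
We have $u_*\le0$ for $|s|\le1$, and $u_*\ge0$ for $|s|\ge1$. Summing over $t$ and using $\sum_t w_t=1$ gives
$$|(s+1)Y_{\mathcal T}(s,1)-1|\le C\begin{cases}|s|^{3\gamma/4-1},&|s|\le1,\\ |s|^{-3\gamma/4},&|s|\ge1.\end{cases}\tag{14}$$
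This bound is square integrable on vertical lines, uniformly, because $\gamma>2/3$.

**Step 2: The cost of a long progression.** Fix $\ell>0$, and put $r=e^{-\ell}$ and $\gamma=1-h\ell/\pi^2$. We claim that for every $\varepsilon>0$ there are $h$ and $L$ such that
$$1+\mathcal E(\mathcal T)\le\coth\ell+\varepsilon\tag{15}$$
for every finite progression of step $h$ with $\min\mathcal T\le-L$ and $\max\mathcal T\ge L$.

The identity
$$\frac{2q^3(s^2-1)}{(s^2+q^2)(1+q^2)}=s\,\frac{2sq}{s^2+q^2}-\frac{2q}{1+q^2}$$
gives
$$(s+1)Y_{\mathcal T}(s,1)-1=\frac{1-W}{s-1},\qquad W=\frac{\sum_t\operatorname{sech}(t+\gamma\log s)}{\sum_t\operatorname{sech}(t-(1-\gamma)\log s)}.$$
As $L\to\infty$, these sums approach the sums over the full lattice $t_0+h\mathbb Z$, pointwise in $s$ and uniformly in $t_0$. By (14) and dominated convergence, it suffices to treat the full lattice.

Poisson summation gives
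$$\frac h\pi\sum_{j\in\mathbb Z}\operatorname{sech}(\zeta+jh)=\sum_{k\in\mathbb Z}\operatorname{sech}(\pi^2k/h)\,e^{2\pi ik\zeta/h}\qquad(|\operatorname{Im}\zeta|<\pi/2).$$
Take $s=i\omega$ with $\omega>0$. In the denominator of $W$, $\operatorname{Im}\zeta=-h\ell/(2\pi)$, so the right side tends uniformly to $1$ as $h\to0$. In the numerator, $\operatorname{Im}\zeta=\pi/2-h\ell/(2\pi)$. The terms with $k>0$ vanish in the limit, while the term with index $-k<0$ has modulus $2r^k/(1+e^{-2\pi^2k/h})$. Thus, uniformly in $\omega$ and $t_0$,
$$W=1+2\sum_{k\ge1}r^ke^{-ik\vartheta}+o(1),\qquad\vartheta=\frac{2\pi}h(t_0+\gamma\log\omega).$$
Expand the square and apply the Riemann–Lebesgue lemma in the variable $\log\omega$. Uniformly in $t_0$,
$$\frac1\pi\int_0^\infty\frac{|W-1|^2}{1+\omega^2}\,d\omega\longrightarrow\frac{2r^2}{1-r^2}=\coth\ell-1.$$
Choosing first $h$ and then $L$ proves (15).

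**Step 3: Approximation by first-order lags.** Now fix any $\gamma\in(2/3,1)$ and any finite progression $\mathcal T$. For mode $l$ of the profile, we aim for the response
$$Y_l(s,m)=Y_{\mathcal T+\log\beta_l}(s,\beta_l^2m)=\frac1s\Big(1-\sum_{t\in\mathcal T}w_{l,t}\frac{mq_t^{-2}}{1+mq_t^{-2}}\Big),$$
where $w_{l,t}$ are the weights of the shifted set. The loops $mq_t^{-2}$ are common to all modes. By (5), the excess in (3) at $x=\beta_l\sqrt m$ is
$$\mathcal E\big(\mathcal T+\gamma\log\beta_l-\tfrac{1-\gamma}2\log m\big).\tag{16}$$
Let $\mathcal E_*$ be its supremum over $l\le n$ and $m\in I$.

Replace $s$ by $s+\delta$, with $0<\delta<1$. As in Proposition B.1, this increases the excess by at most $O(\delta)$. The functions $w_{l,t}(s+\delta)$ and $(s+\delta)q_t(s+\delta)^{-2}$ are real, holomorphic on $\mathbb H$ and continuous on $\overline{\mathbb H}\cup\{\infty\}$.

Any such function is a uniform limit of real combinations of $1$ and $1/(s+d)$ with $1<d<2$. Indeed, difference quotients in $d$ approximate every power of $1/(s+d)$, and polynomials are dense in the disc algebra.

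Approximate these functions within $\eta$. This gives weights $\tilde w_{l,t}$ and, after division by $s+\delta$, loop filters $L_t$. Set
$$\tilde Y_l=\frac1{s+\delta}\Big(1-\sum_t\tilde w_{l,t}\frac{mL_t}{1+mL_t}\Big).$$
Since $|1+mq_t^{-2}|\ge\sin\gamma\pi$, the functions $1+mL_t$ are bounded away from zero on $\overline{\mathbb H}\times I$ for small $\eta$. Moreover,
$$|\tilde Y_l(s,m)-Y_l(s+\delta,m)|\le\frac{C\eta}{(1+|s|)^2},\qquad|\tilde Y_l|+|1-s\tilde Y_l|\le\frac C{1+|s|}.$$
Choosing first $\delta$ and then $\eta$ makes the excess of each $\tilde Y_l$ at most $\mathcal E_*+\varepsilon$.

**Step 4: A finite-dimensional realization.** Introduce a large gain $k$, an auxiliary state $\chi$, and the signals
$$f_l=-mk(y_l-\bar y_l),\qquad\iota_*=mk^3(y_1-\chi),\qquad\iota_t=mr_t\quad(t\in\mathcal T).$$
Let $\dot y_l=f_l$ and $\dot\chi=f_1+\iota_*$. Define $r_t$ and $\bar y_l$ by the filters
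$$\hat r_t=L_t(\hat\iota_*-\hat\iota_t),\qquad\hat{\bar y}_l=\frac{\hat\iota_*-\sum_t\tilde w_{l,t}\hat\iota_t}{s+\delta}.$$
Each filter is a finite sum of terms $c/(s+d)$ with $d>0$. Realize each term by one state. Start from $y_l=1$, with all other states zero.

The resulting system has the form $\dot\zeta=-(D+mG)\zeta$, whose first $n$ coordinates are the $y_l$. The matrix $D\ge0$ is diagonal and vanishes on these coordinates. Only the displayed signals carry the factor $m$, so
$$\operatorname{rank}G\le|\mathcal T|+n+1.$$

Order the states as $y_1-\chi$, the loop filters, the output filters and the $y_l$. The system is then block triangular. Its eigenvalues are $-mk^3$, $-mk$, filter poles, and zeros of the functions $1+mL_t$. It is therefore stable for all $m\in I$.

We have $\hat\iota_*=mk^3/(s+mk^3)$ and $\hat{\bar y}_l=\tilde Y_l\hat\iota_*$. Consequently,
$$\hat y_l-\tilde Y_l=\frac{1-s\tilde Y_l}{s+mk}-\frac{mk\,s\tilde Y_l}{(s+mk)(s+mk^3)}.$$
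After multiplication by $s+\beta_l\sqrt m$, the two terms are bounded by $C/|s+mk|$ and $Ck/|s+mk^3|$. Both have $H^2$ norm $O(k^{-1/2})$. For large $k$, (3) gives
$$C_{\beta_l\sqrt m}(y_l)\le1+\mathcal E_*+2\varepsilon\qquad(l\le n,\ m\in I).$$

**Step 5: Embedding in the PDE.** Put $x_0=\sqrt{M_0/\lambda}$. Assign distinct modes $j_i$ to the coordinates $\zeta_i$, with $j_l=l$ for $l\le n$, so that $a_{j_i}/x_0\to D_{ii}$ as $M_0\to\infty$. Fixed modes serve when $D_{ii}=0$. For $D_{ii}>0$, such modes exist because $a_j\to\infty$ and $a_{j+1}/a_j\to1$.

Set $\delta_l=c_l$ for $l\le n$, and $\delta_i=\min(1,\beta_{j_i})/M_0$ otherwise. Define
$$\zeta_i=\frac{\langle z,\varphi_{j_i}\rangle}{\delta_i},\qquad\mathcal G(z)=-\frac{x_0}{M_0}\sum_i\frac{\delta_i}{\beta_{j_i}}(G\zeta)_i\,\psi_{j_i}.$$
This linear policy has width at most $|\mathcal T|+n+1$. The trajectory from $\varphi$ stays in the span of the chosen modes. In the time variable $x_0t$, it satisfies
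$$\dot\zeta=-\big(\operatorname{diag}(a_{j_i}/x_0)+mG\big)\zeta,$$
with running cost $\sum_i\delta_i^2\big(\zeta_i^2+m(G\zeta)_i^2/\beta_{j_i}^2\big)$.

Solutions of stable Lyapunov equations depend continuously on their coefficients. Hence, uniformly in $m\in I$,
$$x_0J_M(\mathcal G,\varphi)\to\sum_l\frac{c_l^2}{\beta_l\sqrt m}\,C_{\beta_l\sqrt m}(y_l),\qquad x_0J_M^*(\varphi)\to\sum_l\frac{c_l^2}{\beta_l\sqrt m},$$
where the second limit follows from (2). The ratio is therefore at most $1+\mathcal E_*+3\varepsilon$ for all large $M_0$.

**Step 6: Counting features.** For (a), choose $\ell>\operatorname{arcoth}\rho$ and $\varepsilon>0$ with $\coth\ell+4\varepsilon<\rho$. Take $h$ and $L$ from Step 2, and put $L'=L+\max_{l\le n}|\log\beta_l|$. Let $\mathcal T$ be a shortest progression of step $h$ whose convex hull contains
$$\big[-L',\ L'+\tfrac{1-\gamma}2\log R\big].$$
Then (15) applies to every set in (16), so the ratio is at most $\rho$. The width is at most
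$$|\mathcal T|+n+1=\frac{\ell\log R}{2\pi^2}+O(1).$$
Let $R\to\infty$ and then $\ell\downarrow\operatorname{arcoth}\rho=\frac12\log\frac{\rho+1}{\rho-1}$. Theorem 5.1 gives the matching lower bound.

For (b), take $\mathcal T=\{0\}$ and $\gamma=1-1/\log R$. Each set in (16) is a singleton $\{t\}$ with $t$ bounded independently of $R$. With $q=q_t$, its excess is $\|(q^2/s-1)/(1+q^2)\|_2^2$. On the imaginary axis,
$$|1+q^2|^2=(1-|q|^2)^2+4|q|^2\cos^2(\gamma\pi/2),\qquad\cos(\gamma\pi/2)\ge1-\gamma.$$
The region $1/2\le|q|\le2$ contributes $O(1/(1-\gamma))$, and the rest contributes $O(1)$. Thus $\rho_{n+2}(R)=O(\log R)$. Theorem 5.1 again gives the lower bound. ∎

### B.4. Proof of Theorem 5.3

**Step 1: Upper bound.** Use the optimal regulator for $M_*=\sqrt R\,M_0$. It is bounded and diagonal, so it suffices to consider one mode. Drop the index $j$, and write $\tau=\sqrt{a^2+x^2}$ at size $M$ and $\tau_*$ at size $M_*$.

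The optimal feedback adds the decay rate $d=x^2/(a+\tau)$, and its cost is $d/x^2$. The fixed regulator adds $td$, where $t=(a+\tau)/(a+\tau_*)$ lies between $1$ and $\sqrt{M/M_*}$. Completing the square shows that its cost ratio is
$$1+\frac{(t-1)^2d}{2(a+td)}\le\frac{t+t^{-1}}2\le\frac{R^{1/4}+R^{-1/4}}2.$$

**Step 2: Truncation.** Suppose the ratio is at most $\rho$ along a sequence $M_0\to\infty$. By Step 1 of Appendix B.2, we may take $u=-Kz$. At size $M$ the cost is a quadratic form $\langle Pz,z\rangle$. By (2),
$$0<P\le\rho\operatorname{diag}\Big(\big(a_j+\sqrt{a_j^2+x_j^2}\big)^{-1}\Big).$$
For $z\in D(A)$, differentiating the cost-to-go gives
$$2\langle Pz,(-A+MBK)z\rangle=\|z\|^2+\lambda M\|Kz\|^2.\tag{17}$$

Take an integer $k$ growing like a sufficiently small power of $M_0$. The spectral assumptions give $\sum_{j\le k}a_j=o(\sqrt{M_0})$ and
$$\eta:=\|P\|\sqrt{M/\lambda}\,\sup_{j>k}\beta_j=o(1).$$
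Let $z$ lie in the span of the first $k$ modes. The part of $MBKz$ outside this span contributes at most $\eta(\|z\|^2+\lambda M\|Kz\|^2)$ in absolute value to (17). The $k\times k$ compressions of $P$ and $K$ therefore satisfy
$$(1-\eta)\big(\mathrm{Id}+\lambda MK_k^\top K_k\big)\le P_kS+S^\top P_k,\qquad S=\operatorname{diag}(a_j)+M\operatorname{diag}(\beta_j)K_k.$$

**Step 3: The trace.** Take the trace against $P_k^{-1}\ge\rho^{-1}\operatorname{diag}(x_j)$. With $K_{jj}=\langle K\varphi_j,\psi_j\rangle$, this gives
$$(1-\eta)\sum_{j\le k}x_j(1+\lambda MK_{jj}^2)\le2\rho\sum_{j\le k}(a_j+M\beta_jK_{jj}).$$
Let $\bar K$ be the mean of the $K_{jj}$, $j\le k$, weighted by $\beta_j$. It is the same for every size in the range. Put $t_M=\sqrt{\lambda M}\,\bar K$. Dividing by $\sum_{j\le k}x_j$ and applying Jensen's inequality gives
$$(1-\eta)(1+t_M^2)\le2\rho\,t_M+o(1).$$

In particular, $t_M$ is bounded. Along a subsequence it tends to some $t$ at the smallest size, and to $\sqrt R\,t$ at the largest. Both limits satisfy $1+u^2\le2\rho u$, so $t>0$. Either $t\le R^{-1/4}$ or $\sqrt R\,t\ge R^{1/4}$. In both cases $\rho\ge\frac12(R^{1/4}+R^{-1/4})$. ∎
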